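# Exact Cave-Filling With a Second Power Budget Needs a Superlinear Number of Flops

Claude

*Autonomous unpublished manuscript*

***Abstract*— A cave-filling problem with $M$ resources and one power budget can be solved exactly in $O(M)$ flops, by first finding the number $K$ of positive powers and the number $L$ of peak powers. We prove that this becomes impossible once a second linear budget, such as an interference limit, is imposed. The algorithms considered are finite and exact, use the four arithmetic operations and free comparisons, and must handle data of any precision. For them, finding $K$ takes $\Omega(M\log\log M)$ flops with two budgets and $\Omega(M\log M)$ flops with three or more. These bounds use no complexity assumption. They hold for randomized algorithms with bounded error, for unweighted rates, and even when the peak constraints are vacuous. Conversely, the resources that receive zero power and peak power can be identified exactly in $O(M\log M)$ flops with two budgets and in $O(M\log^5M)$ flops with three.**

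***Index Terms*— Cave-filling, waterfilling, interference constraint, number of flops, algebraic computation tree, lower bound.**

## I. Introduction

Waterfilling divides a power budget among parallel resources so as to maximize the throughput. When each resource also has a peak power, the water is confined between a floor and a ceiling, and the problem is called a Cave-Filling Problem (CFP). Many transmitters must respect further linear budgets besides the sum power, for example:

a) the interference caused to a primary user in a cognitive radio network [5], [6];

b) the leakage into each adjacent band;

c) the power received at each of several protected locations.

We call the problem with $d$ such budgets the Multi-budget CFP (MCFP).

Power allocation algorithms are either iterative, with a cost that grows with the accuracy, or direct, with an exact answer after a number of steps bounded in terms of $M$. Direct algorithms for one budget and for various structured constraints are given in [2]–[4], [8]. Naidu, Khan and Hanzo [1] solve the CFP in $O(M)$ flops, comparisons not being counted. They first find $K$ and $L$ by comparing areas, and compute the powers afterwards. General overlapping budgets, in contrast, are treated iteratively [6], [7]. This paper asks whether the approach of [1] can be carried over to them.

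There is good reason to expect so. The CFP has the same optimizer as a quadratic knapsack problem, which is solvable in linear time [9]. Moreover, separable convex quadratic problems remain solvable in linear time under any fixed number of budgets [10]. Nevertheless, the answer for the throughput is negative. In the model of Definition 2, **$K$ can be found in $O(M)$ flops if and only if $d=1$.** Table I summarizes the results.

**TABLE I. Flops needed by a direct algorithm to find $K$ and $L$**

| Budgets | Lower bound | Upper bound |
|---|---|---|
| $d=1$ | | $O(M)$ [1] |
| $d=2$ | $\Omega(M\log\log M)$, Theorem 1 | $O(M\log M)$, Theorem 3 |
| $d=3$ | $\Omega(M\log M)$, Theorem 2 | $O(M\log^5M)$, Theorem 3 |
| $d>3$ | $\Omega(M\log M)$, Theorem 2 | |

We know of no earlier superlinear flop bound for finding the active resources under a fixed number of budgets. Hochbaum's lower bounds [11] concern general concave objectives and the dependence on the budget or the accuracy.

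Our proofs use Ben-Or's bound on connected components [12]. Bounds of the form $n\log q$ for sums of $n$ univariate terms go back to Baur and Strassen [13], and the complexity of all multiples of a polynomial is studied in [14], [15]. Leading terms with respect to a hierarchy of infinitesimals are used for decision trees in [16]. The additional step for two budgets is to bound the combined cost of many *different* computation paths, at each of many scales, and then to average. Our algorithms combine the area test of [1] with surrogate constraints [22] and parametric search [17]–[19], [21].

Section II states the problem and the model. Sections III and IV prove the lower bounds for two and three budgets. Section V gives the algorithms, Section VI an example, and Section VII the conclusions.

## II. The Multi-Budget Cave-Filling Problem

### A. The MCFP

Resource $i$ has a weight $w_i>0$, a noise level $N_i>0$, a peak power $P_{it}>0$ and a vector $a_i\in\mathbb R^d_{\ge0}$ of budget coefficients. Its ceiling is $H_i=N_i+P_{it}$. Given $B\in\mathbb R^d_{>0}$, the MCFP is

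$$
\max_P\ \sum_{i=1}^M w_i\ln\Big(1+\frac{P_i}{N_i}\Big)\quad\text{subject to}\quad \sum_{i=1}^M a_iP_i\le B,\qquad 0\le P_i\le P_{it}. \tag{1}
$$

The optimizer $P^*$ is unique by strict concavity. For $d=1$, this is the weighted CFP of [1]. For $\lambda\in\mathbb R^d_{\ge0}$ put

$$
P_i(\lambda)=\min\Big\{P_{it},\Big(\frac{w_i}{a_i\cdot\lambda}-N_i\Big)^+\Big\},\qquad \sigma(\lambda)=B-\sum_i a_iP_i(\lambda), \tag{2}
$$

where $w_i/0=\infty$.

**Proposition 1:** *The Lagrange dual function $D$ of (1) is convex, has gradient $\sigma$, and attains its minimum on $\mathbb R^d_{\ge0}$. A vector $\lambda\ge0$ is a minimizer exactly when $\sigma(\lambda)\ge0$ and $\lambda\cdot\sigma(\lambda)=0$. In that case $P^*=P(\lambda)$.*

*Proof:* The Lagrangian has the unique maximizer $P(\lambda)$ over the box, which gives the gradient. Taking $P=0$ shows that $D(\lambda)\ge B\cdot\lambda$, so the minimum is attained. The rest is the Karush–Kuhn–Tucker theorem. □

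**Definition 1:** $K$ is the number of $i$ with $P_i^*>0$, and $L$ is the number with $P_i^*=P_{it}$. The *pattern* specifies, for each $i$, whether $P_i^*$ is zero, at its peak, or strictly between the two.

### B. Direct Algorithms

**Definition 2:** A *direct algorithm* for given $M$ and $d$ is a finite tree with three kinds of nodes.

- A *flop* applies $+$, $-$, $\times$ or $\div$ to two values, each of which is an input, a real constant or an earlier result.
- A *comparison* of two such values branches on $<$, $=$ or $>$. It costs nothing.
- A *leaf* gives the answer.

Arithmetic is exact, and no valid instance causes a division by zero. A *randomized* direct algorithm is a probability distribution on finitely many such trees that answers every instance correctly with probability at least $2/3$.

Sorting is free in this model, so our lower bounds cover the presorted data assumed in [1].

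Suppose that the data of (1) are computed from some parameters in $O(M)$ flops. Represent each value by a numerator and a denominator, without cancellation. Each flop then becomes at most four division-free operations on polynomials in the parameters. A comparison of $p/q$ with $p'/q'$ is decided by the sign of its *test polynomial* $(pq'-p'q)qq'$. This has two consequences.

**(T1)** Suppose that two instances differ in one parameter only, and that their paths separate at a comparison. Then its test polynomial is nonzero and has a zero on the closed segment between them.

**(T2)** Suppose that the union of the paths to $m$ comparisons contains $T$ flops. Then the product of their test polynomials can be computed in $4T+6m+O(M)$ division-free operations.

For a real polynomial $G$, let $\underline C(G)$ be the least $s$ such that $G$ is a limit, uniformly on compact sets, of constant multiples of polynomials computable in at most $s$ division-free operations. Real constants are allowed. The condition $\underline C(G)\le s$ is preserved by scaling and by such limits.

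## III. The Lower Bound for Two Budgets

**Theorem 1:** *There is a constant $\kappa>0$ such that, for all large $M$, every randomized direct algorithm that finds $K$ for $d=2$ uses at least $\kappa M\log\log M$ expected flops on some instance. The instance can be taken to have rational data, all $w_i=1$, the sum power as its first budget, and vacuous peak constraints.*

Subsection III-A gives the cost of testing many water levels together. Subsections III-B and III-C construct floors that are clustered at many scales, so that an algorithm must test a water level exactly at each scale. Subsection III-D counts the flops.

### A. The Cost of Testing Many Water Levels

For a real vector $c$ write

$$
f_c(\theta)=\sum_i\frac1{\theta+c_i}.
$$

An equation involving $f_c(\theta)$ includes the requirement that no denominator vanishes.

**Proposition 2:** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$ be even with $q^2\le n$. Let $\theta_1,\dots,\theta_q$ be distinct positive numbers, and let $y_1,\dots,y_q$ be real. Suppose that a nonzero polynomial $G$ vanishes at every $c\in\mathbb R^n$ that satisfies at least one of the equations $f_c(\theta_j)=y_j$. Then*

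$$
\underline C(G)\ge n\log_3q-C_0n.
$$

*Proof:* See Appendix A. □

### B. The Hard Instances

Let $k$ be the largest multiple of 20 with $k^k\le M/2$, and let $n=M-k^k$. Then $n\ge M/2$ and $\log k\sim\log\log M$. The parameters are $c=(c_1,\dots,c_n)$ and positive scales $\varepsilon=(\varepsilon_1,\dots,\varepsilon_k)$ with

$$
\varepsilon_{l+1}<\varepsilon_l/(2k). \tag{3}
$$

A *word* is a string $v$ over $\{1,\dots,k\}$ of length $|v|\le k$. It is *full* if $|v|=k$. Put

$$
\mu_v=2+\sum_{l\le|v|}v_l\varepsilon_l .
$$

By (3), the numbers $\mu_v$ for words of a given length increase in lexicographic order. For full words the gaps are at least $\varepsilon_k$.

All weights are 1 and all peak powers are $M$. There are two kinds of resources:

- $n$ *bulk* resources, with $N_i=1/2$ and $a_i=(1,c_i)$;
- one *probe* for each full word $u$, with noise level $\mu_u$ and coefficient vector $(1,0)$.

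The budgets are $B_1=n/2$ and $B_2=n-\frac12\sum_ic_i$. Since $B_1<M$, the peak constraints are vacuous. The data are computed from $(c,\varepsilon)$ in $O(M)$ flops.

At water level $\mu$, the probes take the power $V(\mu)=\sum_u(\mu-\mu_u)^+$. With any pair $(\mu,V)$ associate

$$
\theta=\frac{n}{n\mu-n+V},\qquad y=\frac{n-V}{\mu\theta}. \tag{4}
$$

**Proposition 3:** *Let $(c,\varepsilon,\mu)$ be sufficiently close to $(\mathbf 1,0,2)$, and take $V=V(\mu)$ in (4). If $f_c(\theta)=y$, then $K=n+|\{u\text{ full}:\mu_u<\mu\}|$.*

*Proof:* Take $\lambda=(1/\mu,\,1/(\mu\theta))$. By (2), probe $u$ receives $(\mu-\mu_u)^+$. A bulk resource has $P_i+N_i=\mu\theta/(\theta+c_i)$, which is close to 1, so $P_i>0$. Summing over the bulk resources gives

$$
\sum_i(P_i+N_i)=\mu\theta y=n-V,\qquad \sum_ic_i(P_i+N_i)=\mu\theta(n-\theta y)=\theta(n\mu-n+V)=n .
$$

Both budgets are therefore met with equality, and Proposition 1 applies. □

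Write $c'=(c_2,\dots,c_n)$. Solving $f_c(\theta)=y$ for $c_1$ gives

$$
c_1=h(c',\mu,V):=-\theta+\big(y-f_{c'}(\theta)\big)^{-1}. \tag{5}
$$

The rational function $h$ is regular at $(\mathbf 1,2,0)$, where it equals 1.

Let $c'$ be near $\mathbf 1$ and $\varepsilon$ near 0. For each full word $u$, let $\mathcal I_u$ be the instance with

$$
c_1=x_u:=h\big(c',\hat\mu_u,V(\hat\mu_u)\big),\qquad \hat\mu_u=\mu_u+\varepsilon_k/2 .
$$

These $k^k$ instances differ only in the parameter $c_1$. By Proposition 3, they have pairwise different values of $K$.

For a word $v$ of length $l$, where $1\le l<k$, put

$$
V_v=k^{k-l}\sum_{|v'|=l,\ v'<v}(\mu_v-\mu_{v'}).
$$

This is the value of $V(\mu_v)$ when $\varepsilon_{l+1}=\dots=\varepsilon_k=0$. Let $\theta_v$, $y_v$ and $h_v$ be the values of (4) and (5) at $(\mu_v,V_v)$. They are rational functions of $c'$ and $\varepsilon_1,\dots,\varepsilon_l$, and only $h_v$ involves $c'$.

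Let $J_v$ be the smallest interval containing all $x_u$ for which $u$ extends $v$. By continuity,

$$
J_v\ \text{shrinks to the point }h_v\quad\text{as }\varepsilon_{l+1},\dots,\varepsilon_k\to0 . \tag{6}
$$

### C. Choice of the Scales

For a nonzero polynomial $g(c,\varepsilon)$, set $g^{[k]}=g$. Let $g^{[l-1]}$ be the lowest nonzero coefficient of $g^{[l]}$ as a polynomial in $\varepsilon_l$. Thus $g^{[l]}$ is a nonzero polynomial in $c,\varepsilon_1,\dots,\varepsilon_l$, and for some integer $e_l\ge0$,

$$
g^{[l]}=\varepsilon_l^{e_l}\big(g^{[l-1]}+O(\varepsilon_l)\big) \tag{7}
$$

uniformly on compact sets. The map $g\mapsto g^{[l]}$ respects products.

Say that $g$ *detects* a word $v$ of length $l$ if $g^{[l]}(h_v,c',\varepsilon_1,\dots,\varepsilon_l)$ is the zero rational function.

**Proposition 4:** *Let $\mathcal G$ be a finite set of nonzero polynomials in $(c,\varepsilon)$. There are rational $c'$ and $\varepsilon$, arbitrarily close to $\mathbf 1$ and $0$ and satisfying (3), with the following property. If $g\in\mathcal G$, $1\le|v|<k$, and $g(\cdot,c',\varepsilon)$ has a zero in $J_v$, then $g$ detects $v$.*

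*Proof:* Say that a property holds *eventually* if it holds for all sufficiently small $\varepsilon_1>0$, then all sufficiently small $\varepsilon_2>0$, and so on. Each threshold may depend on the earlier choices. Finitely many properties that hold eventually also hold together eventually, and hence at some rational $\varepsilon$. Condition (3) holds eventually. By (7), a nonzero polynomial in $\varepsilon$ is eventually nonzero.

For each pair $(g,v)$ such that $g$ does not detect $v$, let $l=|v|$ and

$$
R_{g,v}=g^{[l]}(h_v,c',\varepsilon_1,\dots,\varepsilon_l).
$$

Choose a rational $c'$ near $\mathbf 1$ at which the numerators and denominators of all these finitely many functions remain nonzero polynomials in $\varepsilon$.

Fix such a pair. Eventually $R_{g,v}\ne0$. For such $\varepsilon_1,\dots,\varepsilon_l$, the polynomial $g^{[l]}$ has no zero with $c_1$ in some compact neighborhood $X$ of $h_v$. Applying (7) to $\varepsilon_{l+1},\dots,\varepsilon_k$ in turn shows that eventually $g$ has no zero with $c_1\in X$. By (6), eventually $J_v\subset X$. Taking all pairs together completes the proof. □

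### D. Counting the Flops

*Proof of Theorem 1:* Apply Proposition 4 to the nonzero test polynomials of all trees of the algorithm. This fixes the instances $\mathcal I_u$, and they have rational data.

Consider one tree. For $|v|<k$, let $\nu_v$ be the last node common to the paths of all $\mathcal I_u$ with $u$ extending $v$. Let $T_v$ be the number of flops before $\nu_v$.

Call $v$ *live* if $\nu_v$ is a comparison; otherwise $\nu_v$ is a leaf. Every prefix of a live word is live. By (T1) and Proposition 4, the test polynomial at $\nu_v$ detects $v$ whenever $v$ is live and nonempty.

Call a word $v$ with $|v|\le k-2$ *rich* if at least $k/10$ of its children $v1,\dots,vk$ are live. We claim that every rich word satisfies

$$
T_v+\sum_{j=1}^k(T_{vj}-T_v)\ \ge\ S:=\tfrac14\,n\log_3k-C_1M, \tag{8}
$$

where $C_1$ is an absolute constant.

Let $T$ denote the left side of (8), and let $l=|v|+1$. Choose $q=k/10$ live children, and let $g$ be the product of their test polynomials. The paths to their nodes share the path to $\nu_v$, so their union contains at most $T$ flops. By (T2), $g$ is computable in $4T+O(M)$ operations.

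Detection is an identity of rational functions, so it remains valid at other values of the parameters. Choose new values of $\varepsilon_1,\dots,\varepsilon_l$ in the open set given by (3), such that

$$
G(c)=g^{[l]}(c,\varepsilon_1,\dots,\varepsilon_l)
$$

is a nonzero polynomial. By (7), $G$ is an iterated limit of constant multiples of polynomials $g(\cdot,\varepsilon)$. Hence $\underline C(G)\le4T+O(M)$.

For each chosen child $vj$, detection and (5) show that $G$ vanishes wherever $f_c(\theta_{vj})=y_{vj}$. As $j$ increases, $\mu_{vj}$ increases strictly and $V_{vj}$ does not decrease. By (4), the $\theta_{vj}$ are therefore distinct and positive. Proposition 2 now gives (8). For large $M$ we have $S>0$.

Next draw the tree from the algorithm's distribution and, independently, draw a uniform full word $u$. Let $u^l$ be its prefix of length $l$, and let $\bar T$ be the expected number of flops on $\mathcal I_u$.

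If $u^{k-1}$ is not live, at most one of its $k$ extensions is answered correctly. So $u^{k-1}$ is live with probability at least $2/3-1/k$.

Suppose that some $u^l$ with $l\le k-2$ is not rich, and condition on the tree and on the first such prefix. The next prefix is then live with probability less than $1/10$, and it must be live for $u^{k-1}$ to be live. Consequently

$$
\Pr[u^0,\dots,u^{k-2}\text{ are all rich}]\ \ge\ \frac23-\frac1{20}-\frac1{10}\ >\ \frac12 .
$$

All increments $T_{vj}-T_v$ are nonnegative, and the next letter of $u$ is uniform. Thus (8) gives, for $0\le l\le k-2$,

$$
\mathbb E\big[T_{u^{l+1}}-T_{u^l}\big]\ \ge\ \frac1k\,\mathbb E\big[\mathbf 1_{\{u^l\text{ rich}\}}(S-T_{u^l})\big]\ \ge\ \frac{S/2-\bar T}{k}.
$$

Summing over $l$ yields $\bar T\ge\frac{k-1}{k}(S/2-\bar T)$, and so

$$
\bar T\ge\frac{k-1}{4k-2}\,S\ge\frac S5=\Omega(M\log\log M).
$$

Some instance $\mathcal I_u$ has at least this expected cost. □

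*Remark 1:* The hard instances depend on the algorithm, and their data may have very many digits. The theorem excludes an $O(M)$ count that is exact and independent of the precision, which is the kind obtained in [1]. It makes no claim about approximate solutions, data of bounded word length, or machines that can extract roots.

## IV. The Lower Bound for Three Budgets

With a third budget, testing a single water level is already expensive.

**Theorem 2:** *There is a constant $\kappa'>0$ such that, for all $d\ge3$ and all large $M$, every randomized direct algorithm that finds $K$ uses at least $\kappa'M\log M$ expected flops on some instance. The instance can be taken to have the properties listed in Theorem 1.*

*Proof:* Repeating a budget costs no flops, so let $d=3$. Put $n=\lfloor(M-1)/2\rfloor$. The parameters are $c,\tilde c\in\mathbb R^n$ near $\mathbf 1$ and $t$ near 2. All weights are 1 and all peak powers are $M$.

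There are two bands of $n$ resources with noise level $1/2$. Their coefficient vectors are $(1,1/c_i,0)$ and $(1,0,1/\tilde c_i)$, respectively. The remaining one or two resources are probes with noise level 2 and coefficient vector $(1,0,0)$. The budgets are

$$
B_1=n(3-t),\qquad B_2=n-\sum_i\frac1{2c_i},\qquad B_3=n-\sum_i\frac1{2\tilde c_i}.
$$

*1) The point at which $K$ changes:* For $\mu$ near 2, the equations $f_c(\theta)=f_{\tilde c}(\tilde\theta)=n/\mu$ have unique solutions near 1. They depend analytically on $(c,\tilde c,\mu)$.

Take $\lambda=(1,\theta,\tilde\theta)/\mu$. In the first band $P_i+N_i=\mu c_i/(\theta+c_i)$, and similarly in the second, so budgets 2 and 3 are met with equality. The sums of $P_i+N_i$ over the two bands are $n(\mu-\theta)$ and $n(\mu-\tilde\theta)$. Hence budget 1 is met with equality when

$$
t=t(\mu):=\theta+\tilde\theta+2(2-\mu)-\frac{M-2n}{n}(\mu-2)^+ .
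$$

By Proposition 1, this instance has $K=2n$ if $\mu\le2$ and $K=M$ if $\mu>2$.

If $c_1\ne c_2$, the first two optimal powers determine $\mu$. The continuous function $t(\mu)$ is then injective, and so strictly monotone. Thus $K$ takes different values on the two sides of $t_0(c,\tilde c):=t(2)=\theta+\tilde\theta$.

*2) A test that vanishes there:* Let $U$ be a small open box about $(\mathbf 1,\mathbf 1)$. Call a nonzero test polynomial $g$ *critical* if $g(c,\tilde c,t_0(c,\tilde c))=0$ throughout $U$.

The zero set of a nonzero analytic function is closed and nowhere dense. We can therefore choose a rational $(c,\tilde c)\in U$, with $c_1\neq c_2$, at which no other nonzero test polynomial vanishes for $t=t_0$. Choose rationals $t_-<t_0<t_+$ so close together that none of those polynomials vanishes on $[t_-,t_+]$.

With probability at least $1/3$, the tree answers both instances $t=t_\pm$ correctly. By (T1), their paths then separate at a comparison whose polynomial $g$ is critical. Let $T$ be the number of flops before that comparison. It suffices to show that $T=\Omega(M\log M)$.

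*3) The cost of that test:* In $g$, substitute

$$
c_1=-\theta+\Big(\frac n2-\sum_{i\ge2}\frac1{\theta+c_i}\Big)^{-1},
$$

the analogous expression for $\tilde c_1$, and $t=\theta+\tilde\theta$. The result is a rational function of $\theta,\tilde\theta$ and the $c_i,\tilde c_i$ with $i\ge2$. It vanishes near the all-ones point, and hence identically. Therefore, for all real values of the variables,

$$
f_c(\theta)=f_{\tilde c}(\tilde\theta)=n/2\quad\Longrightarrow\quad g(c,\tilde c,\theta+\tilde\theta)=0. \tag{9}
$$

Now choose $t>2$, and $\tilde c$ with distinct positive entries, such that $G=g(\cdot,\tilde c,t)$ is nonzero. The equation $f_{\tilde c}(\tilde\theta)=n/2$ has $n$ distinct real roots $\tilde\theta_j$: one between each two consecutive poles, and one to the right of all poles. All of them are less than 2.

By (9), $G$ vanishes wherever $f_c(t-\tilde\theta_j)=n/2$. Apply Proposition 2 with $q$ the largest even integer not exceeding $\sqrt n$. Together with (T2), it gives $4T\ge\frac12n\log_3n-O(M)$. □

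## V. Near-Linear Direct Algorithms for Two and Three Budgets

With several budgets, the optimal powers need not be rational functions of the data. We show that the pattern can still be found directly. Throughout this section, $\lambda^*$ is a fixed but unknown minimizer of $D$.

### A. The Area Test

Merging the budgets with the weights $\lambda^*$ gives a single cave. Its floors, its ceilings and its wet area at level $\mu$ are

$$
\bar N_i=\frac{N_i\,a_i\cdot\lambda^*}{w_i},\qquad \bar H_i=\frac{H_i\,a_i\cdot\lambda^*}{w_i},\qquad \Phi(\mu)=\sum_iw_i\big[(\mu-\bar N_i)^+-(\mu-\bar H_i)^+\big].
$$

**Proposition 5:** *Let $\lambda^*\ne0$. Then $P_i^*>0$ if and only if $\Phi(\bar N_i)<B\cdot\lambda^*$, and $P_i^*=P_{it}$ if and only if $\Phi(\bar H_i)\le B\cdot\lambda^*$.*

*Proof:* By (2) and Proposition 1, $\Phi(1)=\sum_i(a_i\cdot\lambda^*)P_i^*=B\cdot\lambda^*>0$. Also, $P_i^*>0$ means $\bar N_i<1$, and $P_i^*=P_{it}$ means $\bar H_i\le1$.

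If $a_i\cdot\lambda^*=0$, both claims follow from $\Phi(0)=0$. Otherwise they follow because $\Phi$ is nondecreasing everywhere and strictly increasing on $[\bar N_i,\bar H_i]$. □

This is the test of [1]. The $2M$ heights are linear forms in $\lambda^*$. Once their order is known, the values of $\Phi$ at these heights are linear forms as well, and prefix sums give all their coefficients in $O(M)$ flops. It therefore suffices to find signs of linear forms at $\lambda^*$.

### B. Finding the Sign of a Linear Form

**Proposition 6:** *Let $e\in\mathbb R^d$ be nonzero, and let $\hat\lambda$ minimize $D$ on the cone $\{\lambda\ge0:e\cdot\lambda=0\}$. If $P(\hat\lambda)$ satisfies all budgets, then it equals $P^*$. If it violates budget $j$, then $e_j\ne0$ and $e\cdot\lambda^*$ has the sign of $e_j$.*

*Proof:* The cone is closed under scaling, so $\hat\lambda\cdot\sigma(\hat\lambda)=0$. The first claim follows from Proposition 1.

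If $\sigma_j(\hat\lambda)<0$, a small increase of the $j$th coordinate of $\hat\lambda$ lowers $D$. The convex set $\{\lambda\ge0:D(\lambda)<D(\hat\lambda)\}$ contains both the resulting point and $\lambda^*$. It does not meet the hyperplane $e\cdot\lambda=0$, so these two points lie strictly on the same side of it. □

We call one application of Proposition 6 a *query*. It either ends the computation or returns the required sign.

For $d\le3$, the cone is generated by at most $d-1$ nonzero vectors $\rho_m\ge0$, which are found in $O(1)$ flops. Minimizing $D$ on it is the dual of the MCFP with the budgets

$$
\sum_i(\rho_m\cdot a_i)P_i\le\rho_m\cdot B .
$$

A query thus solves a problem with fewer budgets and checks the original ones. If the cone is $\{0\}$, all the powers $P_i(\hat\lambda)$ are at their peaks.

**Algorithm 1: Finding the pattern for $d\in\{2,3\}$**

Whenever a query finds $P^*$, output its pattern and stop.

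1. Query each coordinate form. If the algorithm continues, then $\lambda^*>0$.
2. Sort the $2M$ forms $\bar N_i,\bar H_i$ by their values at $\lambda^*$.
3. Compute the form $\Phi-B\cdot\lambda^*$ at each sorted height.
4. Determine the signs of these nondecreasing values by binary search.
5. Read off the pattern from Proposition 5.

### C. Computational Complexity

We use two published results on sorting $O(M)$ affine functions by their values at an unknown point. In both, an oracle reports the sign of any chosen affine function at that point.

- In one dimension, $O(\log M)$ oracle calls and $O(M\log M)$ further operations suffice [18].
- In two dimensions, the signs of $O(M)$ given affine functions can be found with $O(\log M)$ calls and $O(M)$ further operations [19]. Applying this to each layer of a sorting network of depth $O(\log M)$ [20] sorts with $O(\log^2M)$ calls and $O(M\log M)$ further operations.

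**Theorem 3:** *For every instance of (1), Algorithm 1 finds the pattern, and hence $K$ and $L$, deterministically and exactly. It uses $O(M\log M)$ flops for $d=2$ and $O(M\log^5M)$ flops for $d=3$.*

*Proof:* Correctness follows from Propositions 5 and 6. Signs of linear forms depend only on the direction of $\lambda^*$, which is a point in dimension $d-1$.

For $d=2$, there are $O(\log M)$ queries. Each is a problem with at most one budget, whose powers are found in $O(M)$ flops [1]. Resources with coefficient zero simply receive their peak power.

For $d=3$, there are $O(\log^2M)$ queries. Each runs at most the two-budget algorithm and then checks three budgets. Appendix B performs these checks exactly in $O(M\log^3M)$ flops, without computing the powers. □

*Remark 2:* With two budgets, a nondegenerate pattern can be *verified* in $O(M)$ flops. Here nondegenerate means that $\lambda^*>0$, that no $\bar N_i$ or $\bar H_i$ equals 1, and that the $a_i$ with $0<P_i^*<P_{it}$ span the plane. The pattern confines $\lambda^*$ to a polygon and to the line $b\cdot\lambda=W$ of Appendix B. It suffices to check that the derivative of $D$ along the resulting segment has opposite signs at its ends. This is why the proof of Theorem 1 has to consider many computation paths together.

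## VI. Numerical Example

*Example 1:* Let $w_i=1$, $P_{it}=4$, $N=(1,1,5)$, $a_1=(1,1)$, $a_2=(1,3)$, $a_3=(1,0)$ and $B=(3,5)$.

The floors are $\lambda_1+\lambda_2$, $\lambda_1+3\lambda_2$ and $5\lambda_1$. At $\lambda^*$ they occur in this order, below all the ceilings. The area test for resource 3 is

$$
\Phi(\bar N_3)-B\cdot\lambda=5\lambda_1-9\lambda_2 .
$$

The query for this form has the generator $(9,5)$ and the single budget $14P_1+24P_2+9P_3\le52$. Its solution is $(31/14,\,7/8,\,0)$, whose sum power is $173/56>3$.

Budget 1 is violated and $e_1=5$, so the form is positive at $\lambda^*$ and $P_3^*=0$. Indeed, $\lambda^*=(1/4,1/12)$ and $P^*=(2,1,0)$, which gives $K=2$ and $L=0$.

## VII. Conclusions

For exact algorithms built from the four arithmetic operations and comparisons, the linear flop count of cave-filling holds only with one general budget. A single interference constraint raises the cost of finding the number of positive powers to $\Omega(M\log\log M)$, and a second raises it to $\Omega(M\log M)$. Near-linear direct algorithms exist in both cases. The gaps in Table I remain open, as does the existence of a near-linear direct algorithm for four budgets.

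## Appendix

### A. Proof of Proposition 2

We use the following bound [12, Theorem 2]. A subset of $\mathbb R^N$ defined by any number of equations and by $m$ inequalities, strict or not, all of degree at most 2, has at most $2\cdot3^{N+m-1}$ connected components.

Put $r=q/2$ and $n'=n-2q$. Split the variables as $c=(\gamma,z)$, with $\gamma\in\mathbb R^{n'}$ and $z\in\mathbb R^{2q}$. Let

$$
t_j(\gamma,z)=y_j-f_\gamma(\theta_j)-f_z(\theta_j).
$$

Under rearrangement of coordinates, the set $\{1,\dots,r\}^{n'}$ splits into at most $(n+1)^r$ classes. Let $\Gamma$ be a largest class, so that

$$
|\Gamma|\ge r^{n'}/(n+1)^r. \tag{10}
$$

The functions $t_j(\gamma,\cdot)$ are the same for all $\gamma\in\Gamma$.

*1) A point where all the equations hold:* For $\delta>0$ and $p\in\mathbb R^q$, set $z_j=-\theta_j-\delta$ and $z_{q+j}=-\theta_j+\delta/(1+\delta p_j)$. Then

$$
f_z(\theta_j)=p_j+\sum_{m\ne j}\Big[\frac1{\theta_j-\theta_m-\delta}+\frac1{\theta_j-\theta_m+\delta/(1+\delta p_m)}\Big].
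$$

The right side is analytic at $\delta=0$, where it equals $p_j$ plus a constant. By the implicit function theorem, for small $\delta>0$ we can choose $p$ so that all $t_j(\gamma,z)=0$ for $\gamma\in\Gamma$, with an invertible Jacobian in $p$.

Call the resulting point $z^0$. The map $z\mapsto(t_j(\gamma,z))_j$ has rank $q$ at $z^0$, so it maps neighborhoods of $z^0$ onto neighborhoods of 0. Let $Z$ be a small closed box, with $z^0$ in its interior, on which no $\theta_j+z_m$ vanishes. Every $t_j$ is continuous on the compact box $X=[0,r+1]^{n'}\times Z$.

*2) A function that separates the rearrangements:* Expand

$$
\varphi(x)=\frac{\prod_{m=1}^r(x-m)^2}{\prod_{j=1}^q(x+\theta_j)}=1+\sum_{j=1}^q\frac{\alpha_j}{x+\theta_j}.
$$

Every $\alpha_j$ is nonzero, and $\varphi\ge0$ on $[0,r+1]$. Let $\beta>0$ be the least value of $\varphi$ on $\{\frac12,\frac32,\dots,r+\frac12\}$. Define

$$
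\psi(z)=n'+\sum_j\alpha_j\big(y_j-f_z(\theta_j)\big).
$$

On $X$ we have the identity

$$
\psi(z)=\sum_j\alpha_jt_j(\gamma,z)+\sum_i\varphi(\gamma_i). \tag{11}
$$

In particular $\psi(z^0)=0$. By step 1, there is a point $z^1$ in the interior of $Z$ with $\psi(z^1)<\beta$ and $\alpha_jt_j(\gamma,z^1)>0$ for all $j$ and all $\gamma\in\Gamma$.

Since $G\ne0$, each $(\gamma,z^1)$ can be perturbed to a point $c^\gamma\in X$ with $G(c^\gamma)\ne0$. We keep these strict inequalities and move each coordinate by less than $1/2$.

*3) Counting components:* Let $\eta=\frac12\min_{\gamma\in\Gamma}|G(c^\gamma)|$ and $s=\underline C(G)$. There is a polynomial $\tilde G$, computable in $s+1$ operations, with $|\tilde G-G|<\eta$ on $X$. Consider

$$
Y=\{(\gamma,z)\in X:\ \psi(z)<\beta,\ \ \tilde G(\gamma,z)^2>\eta^2\}.
$$

This set contains every $c^\gamma$. On $Y$ we have $G\ne0$, so by hypothesis no $t_j$ vanishes. Thus all $\alpha_jt_j$ remain positive on the component of $c^\gamma$.

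By (11), $\sum_i\varphi(\gamma_i)<\beta$ on that component. None of its first $n'$ coordinates can therefore equal one of $\frac12,\dots,r+\frac12$. It follows that distinct points $c^\gamma$ lie in distinct components of $Y$.

Introduce one variable for each operation in the computation of $\tilde G$, and one for each of the $2q^2$ reciprocals in $\psi$. Then $Y$ is the projection of a set defined by quadratic equations and $2n+2$ inequalities of degree at most 2, in at most $n+s+1+2q^2$ variables. Since $q^2\le n$, the component bound gives

$$
|\Gamma|\le2\cdot3^{s+5n+2}.
$$

Combining this with (10) and $q\le\sqrt n$,

$$
s\ \ge\ (n-2q)\log_3\frac q2-\frac q2\log_3(n+1)-5n-3\ \ge\ n\log_3q-C_0n .\qquad\square
$$

### B. Checking a Budget Without Computing the Powers

Suppose that Algorithm 1 has been run on a two-budget problem, whose data and solution we again denote by $a_i$, $B$, $P^*$ and $\lambda^*$. We must find the sign of a given affine function of $P^*$.

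Let $F=\{i:0<P_i^*<P_{it}\}$. If a query ended the run, or if $F$ is empty, then $P^*$ is known explicitly. Otherwise $\lambda^*>0$, so both budgets are tight. We can then compute

$$
b:=B-\sum_{i:\,P_i^*=P_{it}}a_iP_{it}+\sum_{i\in F}a_iN_i=\sum_{i\in F}a_i(P_i^*+N_i),\qquad W:=\sum_{i\in F}w_i=b\cdot\lambda^* .
$$

The vectors $b$ and $a_i$, $i\in F$, are nonnegative and nonzero. For real $\xi\ne0$, put $\rho=(1,\xi^2)$ and

$$
v_i(\xi)=\frac{w_i\,(b\cdot\rho)}{W\,(a_i\cdot\rho)}>0,\qquad i\in F .
$$

Then $\sum_F(a_i\cdot\rho)v_i=b\cdot\rho$ identically. Let $E(\xi)$ be the first coordinate of $\sum_Fa_iv_i(\xi)-b$. If $E(\xi)=0$, the identity shows that the second coordinate vanishes too.

In that case $v(\xi)$ satisfies the Lagrange conditions for maximizing the strictly concave function $\sum_Fw_i\ln v_i$ subject to $\sum_Fa_iv_i=b$. So all nonzero real roots of $E$ give the same vector $v$. One such root is $\sqrt{\lambda_2^*/\lambda_1^*}$, and it gives $v_i=P_i^*+N_i$.

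The common denominator $Q(\xi)=\prod_F(a_i\cdot\rho)$ is positive for $\xi\ne0$. Write $E=A/Q$. Write the given affine function, evaluated with $P_i=v_i(\xi)-N_i$ for $i\in F$, as $R/Q$. The polynomials $A$ and $R$ have degree $O(M)$. Adding the fractions along a balanced tree, with fast polynomial multiplication [25], gives their coefficients in $O(M\log^2M\log\log M)$ flops.

If $A=0$, evaluate at $\xi=1$. Otherwise the required sign is that of

$$
\sum_{\xi\in\mathbb R:\ A(\xi)=0}\operatorname{sign}\big(\xi^2R(\xi)\big).
$$

This sum equals the Cauchy index of $\xi^2RA'/A$ on the real line [23, Ch. 2]. The Cauchy index of a quotient of polynomials of degree $O(M)$ can be computed with $O(M\log^2M\log\log M)$ arithmetic operations and sign tests [24]. □
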